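# Efficient nonlinear shrinkage of large integrated covariance matrices under time-varying correlations and limited leverage

Claude

*Autonomous unpublished manuscript*

## Summary

Correlations between asset returns move within a trading day, and volatility responds to past prices. We study nonlinear shrinkage of the integrated covariance matrix when both effects are present. The number of assets $p$ is of the order of the sample size, prices are observed synchronously at exogenous times, and the spot covariance matrices have eigenvalues bounded away from zero and infinity. These matrices need not be proportional or commute, and no limiting spectrum is assumed. For a leave-one-out estimator, we give finite-sample bounds on the excess Frobenius and inverse Stein losses over the ideal estimator with the same eigenvectors. With a suitable bandwidth, the excess is almost surely $o(p)$ if, given the exogenous information, the covolatility path can be approximated with vanishing error from a list of $\exp\{o(p^2)\}$ paths. If these vanishing quantities are replaced by arbitrarily small constants, no estimator attains the ideal Frobenius loss in all such models. Without drift or leverage, a version based on duration-normalized returns has expected excess squared Frobenius loss $O(p^{1/2})$.

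*Some key words*: Cross-validation; High dimension; Intraday volatility; Leverage effect; Oracle inequality; Realized covariance.

## 1. Introduction

The risk of a portfolio over a trading day is determined by the integrated covariance matrix of its assets. When the number of assets $p$ is comparable to the number of returns $n$, the eigenvalues of a realized covariance matrix are too dispersed. Nonlinear shrinkage keeps the eigenvectors and replaces the eigenvalues. Its benchmark is the ideal estimator, which makes this replacement with knowledge of the true matrix.

For independent and identically distributed returns, Ledoit & Péché (2011) derived the limiting shrinkage function, and Ledoit & Wolf (2012, 2020) estimated it. Lin & Pan (2024) and Ding et al. (2024) obtained rates under regularity conditions on the spectrum. Lam (2016) used data splitting instead of a formula.

Lam et al. (2017, Theorem 2) carried data splitting over to intraday returns and proved asymptotic efficiency relative to the ideal estimator. Their theorem assumes zero drift, a convergent spectrum, and a deterministic covolatility equal to a scalar process times a fixed matrix. It therefore excludes changing correlations and leverage, and it gives no rate.

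Several later papers relax parts of this model. Wang et al. (2019) keep the proportional structure but allow noise, and leverage through fewer than $p^{1/2}$ of the Brownian motions. Lam & Feng (2018) treat noise and nonsynchronous trading, with a different benchmark assembled from subsample eigenvectors. Oriol (2024) considers weighted observations, and Xie & Johnstone (2026) a fixed number of covariance components with a known design. Ding & Zheng (2022) estimate the unconditional covariance matrix in a parametric dynamic model.

In this paper we remove the proportional structure and the spectral convergence, and allow drift and stochastic covolatility. Exogenous changes in the covolatility are restricted only by eigenvalue bounds. Dependence on the price innovations is restricted by an entropy condition, and we show that the order of this condition cannot be improved for any estimator.

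Our estimator is not that of Lam et al. (2017), whose rescaling by a single scalar relies on proportionality. It combines leave-one-out validation, studied for shrinkage by Bartz (2016), with smoothing over neighbouring eigenvalues, as in Ledoit & Wolf (2020).

The main difficulty is to show that smoothing loses little, that is, that neighbouring eigenvectors carry nearly the same variance. Such statements are known as quantum unique ergodicity. Bourgade & Yau (2017) derived them from local mixing of eigenvectors, and Riabov & Erdős (2024) and Erdős et al. (2026) give entrywise bounds for inhomogeneous Hermitian ensembles. We use the mixing idea in a static form. A monotonicity property controls the Fisher information of local rotations, so no local law or regularity of the spectrum is needed.

## 2. Framework and methodology

### 2·1. *Integrated covariance matrix and normalized returns*

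Let the log-prices follow
$$
\mathrm dX_t=\mu_t\,\mathrm dt+\Theta_t\,\mathrm dW_t\quad(0\le t\le1),
$$
where $W$ is a $p$-dimensional Brownian motion for a filtration $(\mathcal F_t)$, and the drift $\mu$ and the $p\times p$ covolatility $\Theta$ are progressively measurable. The target is $\Sigma_p=\int_0^1\Theta_t\Theta_t^{\rm T}\,\mathrm dt$. All exogenous information is placed in $\mathcal F_0$, including the observation times $0=\tau_0<\cdots<\tau_n=1$.

Write $\delta_\ell=\tau_\ell-\tau_{\ell-1}$ and $x_\ell=X_{\tau_\ell}-X_{\tau_{\ell-1}}$. Let $Y$ be the $p\times n$ matrix with columns $y_\ell=x_\ell/\rho_\ell$, where either
$$
\text{(S)}\quad\rho_\ell=\|x_\ell\|\qquad\text{or}\qquad\text{(D)}\quad\rho_\ell=(n\delta_\ell)^{1/2}.
$$
Under self-normalization (S), $YY^{\rm T}$ is proportional to the time variation-adjusted matrix of Zheng & Li (2011), which Lam et al. (2017) use. If $x_\ell=0$, we take $y_\ell$ to be a fixed unit vector. Under duration normalization (D) with equally spaced times, $YY^{\rm T}$ is the realized covariance matrix.

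### 2·2. *Ideal estimator*

Put $|Y|=(YY^{\rm T})^{1/2}=\sum_{i=1}^p\sigma_iw_iw_i^{\rm T}$, with orthonormal $w_i$. Let $\Pi$ be the Frobenius-orthogonal projection onto the span of the eigenprojections of $|Y|$, and define
$$
\Sigma_{\rm Ideal}=\Pi\Sigma_p=\sum_{i=1}^pd_iw_iw_i^{\rm T}.
$$
Thus $d_i=w_i^{\rm T}\Sigma_pw_i$ when $\sigma_i$ is simple, and under (S) this is the benchmark of Lam et al. (2017). On a multiple eigenspace, such as the null space when $p>n+1$, the data determine no basis and $d_i$ is the average over that space.

We consider the squared Frobenius loss $L(\Sigma_p,\hat\Sigma)=\|\hat\Sigma-\Sigma_p\|_{\rm F}^2$ and the inverse Stein loss $L(\Sigma_p,\hat\Sigma)=\operatorname{tr}(\Sigma_p\hat\Sigma^{-1})-\log\det(\Sigma_p\hat\Sigma^{-1})-p$. For either loss, set
$$
\operatorname{Excess}(\hat\Sigma)=L(\Sigma_p,\hat\Sigma)-L(\Sigma_p,\Sigma_{\rm Ideal}),\qquad
\operatorname{EffLoss}(\Sigma_p,\hat\Sigma)=\frac{\operatorname{Excess}(\hat\Sigma)}{L(\Sigma_p,\hat\Sigma)}.
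$$
If $\hat\Sigma$ is a function of $|Y|$ with positive eigenvalues $\hat d_i$, the two excess losses are
$$
\sum_i(\hat d_i-d_i)^2,\qquad\sum_i\{d_i/\hat d_i-\log(d_i/\hat d_i)-1\}.\tag{1}
$$

### 2·3. *Nonlinear shrinkage estimator*

Fix an even, infinitely differentiable function $\psi\ge0$, supported in $[-1,1]$, with $\sum_{a\in\mathbb Z}\psi(s-a)=1$. For a bandwidth $\eta\in(0,1]$ and $a=0,1,\ldots$, let
$$
\varphi_a(s)=\psi(s/\eta-a),\qquad B_a(Y)=\varphi_a(|Y|).
$$
The matrices $B_a(Y)$ sum to the identity. Let $Y_{-\ell}$ be $Y$ with column $\ell$ set to zero, and define
$$
T_a=\sum_{\ell=1}^nx_\ell^{\rm T}B_a(Y_{-\ell})x_\ell,\quad N_a=\operatorname{tr}B_a(Y),\quad\hat\gamma=\frac1p\sum_{\ell=1}^n\|x_\ell\|^2,\quad\nu=p\eta^2 .
$$
The estimator is
$$
\hat\Sigma_\eta=\sum_{a\ge0}\hat\beta_aB_a(Y),\qquad\hat\beta_a=\frac{T_a+\nu\hat\gamma}{N_a+\nu}.\tag{2}
$$
Here $T_a$ estimates the variance carried by the eigenvectors in window $a$, and $\nu$ stabilizes windows with few eigenvalues. The held-out return in $T_a$ is not normalized, so each period contributes its own covariance. The estimator is rotation-equivariant, and is positive definite unless all returns vanish.

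## 3. Asymptotic theory and practical implementation

Our results use two assumptions.

*Assumption* 1. For a constant $K\ge2$, we have $K^{-1}\le p/n\le K$, $\max_\ell n\delta_\ell\le K$ and $\int_0^1\|\mu_t\|^2\,\mathrm dt\le Kp$. The eigenvalues of $\Theta_t\Theta_t^{\rm T}$ lie in $[K^{-1},K]$ for all $t$.

*Assumption* 2. For some $\varepsilon>0$, there are $J\le\exp(\varepsilon p^2)$ paths $\theta^1,\ldots,\theta^J$, which are $\mathcal F_0$-measurable and obey the same eigenvalue bounds as $\Theta$, such that almost surely
$$
\min_jD(\Theta,\theta^j)\le\varepsilon,\qquad D(\Theta,\theta)=\frac1{np}\sum_{\ell=1}^n\frac1{\delta_\ell}\int_{\tau_{\ell-1}}^{\tau_\ell}\|\Theta_t-\theta_t\|_{\rm F}^2\,\mathrm dt .
$$

The minimizing index may depend on the entire path of $W$, so $\varepsilon$ measures leverage. An exogenous covolatility satisfies Assumption 2 with $J=1$ for every $\varepsilon$, however irregular it is in time. Further examples are given in §4.

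We first state two lemmas for a Gaussian reference model. Let $Z$ be a $p\times n$ matrix with independent columns $z_\ell\sim N(0,\Gamma_\ell)$, and let the $\omega_\ell$ be nonrandom weights. Suppose that, for a constant $b$,
$$
b^{-1}\le p/n\le b,\qquad(bn)^{-1}I\le\Gamma_\ell\le bn^{-1}I,\qquad0\le\omega_\ell\le b.\tag{3}
$$
Put $A=\sum_\ell\omega_\ell\Gamma_\ell$. Write $Z=\sum_{i=1}^rs_iu_iv_i^{\rm T}$ for the singular value decomposition, where $r=\min(p,n)$ and $0<s_1<\cdots<s_r$ almost surely.

Let $M(h)$ be the largest number of the $s_i$ in a closed interval of length $2h$. Let $I_a=\{i:|s_i-a\eta|\le3\eta\}$, and let $\alpha_a$ be the mean of $u_i^{\rm T}Au_i$ over $I_a$, with $\alpha_a=0$ if $I_a$ is empty. Define
$$
Q(h)=\sum_{a\ge0}\ \sum_{i,j\in I_a:\,|s_i-s_j|\le h}\{u_i^{\rm T}(A-\alpha_aI)u_j\}^2,
$$
$$
e_a(Z)=\sum_\ell\omega_\ell z_\ell^{\rm T}B_a(Z_{-\ell})z_\ell-\operatorname{tr}\{AB_a(Z)\}.
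$$

**Lemma 1.** *Under (3), the following hold with $C$ depending only on $b$:*

*(i) $E\{M(h)^2\}\le Cn^2h^2$ if $p^{-1/2}\le h\le3$;*

*(ii) $E\{Q(0)\}\le C(n\eta+\eta^{-1})$, and $E\{Q(3\eta^2)\}\le Cn\eta$ if $\eta\ge p^{-1/4}$.*

**Lemma 2.** *Under (3), $\sum_aE\{e_a(Z)^2\}\le C/\eta$, with $C$ depending only on $b$ and $\psi$.*

Lemma 1 controls the error due to smoothing, and Lemma 2 the error due to cross-validation. They lead to our main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and use either normalization. There are constants $c_0\in(0,1)$ and $C$, depending only on $K$ and $\psi$, with the following property. If $p^{-1}\le\varepsilon\le c_0\eta^8$, then with probability at least $1-2\exp(-\varepsilon p^2)$ the eigenvalues of $\hat\Sigma_\eta$ lie in $[(2K)^{-1},2K]$ and, for both losses,*
$$
0\le\operatorname{Excess}(\hat\Sigma_\eta)\le Cp\eta .
$$
*In particular, let $n\to\infty$ with $K$ fixed, $\varepsilon\ge p^{-1}$, $\eta\to0$ and $\varepsilon/\eta^8\to0$. Then $\operatorname{Excess}(\hat\Sigma_\eta)=O(p\eta)$ almost surely. Moreover, $\operatorname{EffLoss}(\Sigma_p,\hat\Sigma_\eta)\to0$ almost surely, provided that $L(\Sigma_p,\Sigma_{\rm Ideal})/(p\eta)\to\infty$ almost surely.*

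The model of Lam et al. (2017) is covered with $\varepsilon=1/p$. The final proviso holds whenever the ideal loss per asset is bounded away from zero, and it also lets that loss vanish slowly. Without drift and leverage, a smaller bandwidth can be used.

**Theorem 2.** *Let Assumption 1 hold with $\mu=0$ and $\Theta$ measurable with respect to $\mathcal F_0$. Use normalization (D) and the squared Frobenius loss. If $p^{-1/2}\le\eta\le1$, then*
$$
E\{\operatorname{Excess}(\hat\Sigma_\eta)\}=E\|\hat\Sigma_\eta-\Sigma_{\rm Ideal}\|_{\rm F}^2\le Cp\eta,
$$
*with $C$ depending only on $K$ and $\psi$. For $\eta=p^{-1/2}$, the expected excess loss per asset is at most $Cp^{-1/2}$.*

The next theorem shows that the requirement $\varepsilon\to0$ cannot be dropped. It applies to all estimators, including those that do not retain the sample eigenvectors.

**Theorem 3.** *Fix $K\ge2$ and $\varepsilon\in(0,1)$, and use either normalization and the squared Frobenius loss. There are $c>0$ and $n_0$, depending only on $K$ and $\varepsilon$, such that the following holds if $n\ge n_0$ and $K^{-1}\le p/n\le K$. There exist two models satisfying Assumptions 1 and 2 such that every estimator $\hat\Sigma$ based on the returns has*
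$$
\operatorname{pr}\{\operatorname{Excess}(\hat\Sigma)\ge cp,\ \operatorname{EffLoss}(\Sigma_p,\hat\Sigma)\ge c\}\ge c
$$
*in at least one of them. Both models have zero drift, equally spaced times, and a covolatility that changes at most once.*

Thus, for a given sequence $\varepsilon=\varepsilon_n$, an excess Frobenius loss of $o_{\rm p}(p)$ is attainable uniformly under Assumptions 1 and 2 if and only if $\varepsilon_n\to0$.

Computing (2) requires one eigendecomposition and $n$ rank-one modifications of it, and does not require $K$. Under Theorem 2 one can take $\eta=p^{-1/2}$. Under Theorem 1 an upper bound $\varepsilon\ge1/p$ on the leverage is needed, and $\eta=\varepsilon^{1/9}$ is then one valid choice as $\varepsilon\to0$. We do not claim that the rates in Theorems 1 and 2 are optimal, and we leave a data-driven bandwidth open.

## 4. Examples

### 4·1. *Covolatility driven by state variables*

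Take equally spaced times and $\Theta_t=F(t,V_t)$, where $V_t\in\mathbb R^q$ is adapted. The function $F$ is $\mathcal F_0$-measurable and its values obey the eigenvalue bounds. Suppose that $\|V_t\|^2\le Kq$ and that, for some fixed $\alpha>0$ and all integers $m\ge1$,
$$
\frac{\|F(t,v)-F(t,v')\|_{\rm F}^2}{p}\le K\frac{\|v-v'\|^2}{q},\qquad
\frac1q\int_0^1\|V_t-V_{\lfloor mt\rfloor/m}\|^2\,\mathrm dt\le Km^{-\alpha}.
$$
Round $V$ at the $m$ grid points to a net of radius $(qm^{-\alpha})^{1/2}$. This gives $\log J\le Cmq\log(2m)$ and $\min_jD(\Theta,\theta^j)\le Cm^{-\alpha}$.

Letting $m$ grow slowly, we obtain $\varepsilon\to0$ whenever $q=o(p^2)$. Every state variable may depend on all $p$ Brownian motions. The models of Theorem 3 are of this form with $q=p^2$ and $V_t=p^{1/2}\operatorname{vec}(\Theta_t)$, so the order $p^2$ is the threshold.

### 4·2. *Perturbed returns*

The returns enter the proof of Theorem 1 only through inequality (S6) below. Its conclusion therefore persists when arbitrary vectors $\xi_\ell$, such as jumps or small observation errors, are added to the returns, on the event that $\sum_\ell\|\xi_\ell\|^2/(n\delta_\ell)\le\varepsilon p$. Similarly, if the approximation in Assumption 2 holds only on an event, the conclusion holds on that event, apart from a set of probability at most $2\exp(-\varepsilon p^2)$.

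## Supplementary material

### S1. *Preliminaries*

Constants $c,C>0$ may change from line to line, and $\|\cdot\|$ is the Euclidean or operator norm. We use four standard facts.

(a) Let $k\ge3$, and integrate against Haar probability measure on $SO(k)$ with the Frobenius metric. A smooth positive density $f$ satisfies $\int f\log f\le Ck^{-1}\int\|\nabla\log f\|^2f$. A 1-Lipschitz function $F$ satisfies $\int\exp\{ck(F-\int F)^2\}\le2$ (Meckes, 2019, Ch. 5).

(b) Suppose that a Gaussian vector has covariance at most $vI$, and that it lies in a given set with probability at least $1/2$. Its distance from that set exceeds $t$ with probability at most $\exp\{-t^2/(2v)\}$ (Ledoux, 2001). The singular values of an $m\times p$ standard Gaussian matrix, $m\ge p$, lie within $p^{1/2}+t$ of $m^{1/2}$ with probability at least $1-2\exp(-t^2/2)$ (Davidson & Szarek, 2001). Comparison with the isotropic case and Gaussian concentration give, under (3), $\operatorname{pr}(\|Z\|>C+t)\le\exp\{-cn(1+t^2)\}$ for $t\ge0$.

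(c) For symmetric matrices, $\|f(A)-f(A')\|_{\rm F}\le\operatorname{Lip}(f)\|A-A'\|_{\rm F}$. For any two matrices of the same size, the Euclidean distance between their ordered singular values is at most their Frobenius distance (Bhatia, 1997).

(d) The Helffer–Sjöstrand formula (Davies, 1995, Ch. 2) gives $\psi(s)=\int(s-\zeta)^{-1}\lambda(\mathrm d\zeta)$, for a complex measure $\lambda$ on $\{0<|\operatorname{Im}\zeta|\le1\}$ with $\int|\operatorname{Im}\zeta|^{-3}\,\mathrm d|\lambda|<\infty$.

For $a\ge1$ we have $\varphi_a(|s|)=\psi(s/\eta-a)+\psi(s/\eta+a)$, while $\varphi_0(|s|)=\psi(s/\eta)$. By (d), there are measures $\lambda_a$ on $\{0<|\operatorname{Im}\zeta|\le\eta\}$ such that, uniformly in $a$,
$$
\varphi_a(|s|)=\eta\int\frac{\lambda_a(\mathrm d\zeta)}{s-\zeta},\qquad\int|\operatorname{Im}\zeta|^{-k}\,\mathrm d|\lambda_a|\le C\eta^{-k}\quad(k=1,3).\tag{S1}
$$

For any $p\times n$ matrix $Y$, let
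$$
\mathcal H(Y)=\begin{pmatrix}0&Y\\Y^{\rm T}&0\end{pmatrix},\qquad G(Y)=\{\mathcal H(Y)-\zeta I\}^{-1}.
$$
The upper left block of $f\{|\mathcal H(Y)|\}$ is $f(|Y|)$. The diagonal blocks of $G(Y)$ are $\zeta(YY^{\rm T}-\zeta^2I)^{-1}$ and $\zeta(Y^{\rm T}Y-\zeta^2I)^{-1}$. The Schur complement formula gives
$$
G(Y)_{p+\ell,p+\ell}=-\frac1{\zeta+\kappa_\ell(Y)},\qquad\kappa_\ell(Y)=\zeta\,y_\ell^{\rm T}(Y_{-\ell}Y_{-\ell}^{\rm T}-\zeta^2I)^{-1}y_\ell .\tag{S2}
$$

### S2. *Proof of Lemma 1*

*Part (i).* Fix $x\ge0$, let $N$ count the $s_i$ in $[x-h,x+h]$, and put $\zeta=x+\mathrm ih$. For $s\ge0$, the imaginary part of $\zeta/(s^2-\zeta^2)$ is positive, and it is at least $1/(4h)$ if $|s-x|\le h$.

Let $P_\ell$ be the spectral projection of $|Z_{-\ell}|$ for $[x-h,x+h]$. Its rank $r_\ell$ is at least $N-1$, by interlacing. From (S2),
$$
\frac N{4h}\le\sum_\ell\operatorname{Im}G(Z)_{p+\ell,p+\ell}\le\sum_\ell\frac{4h}{\|P_\ell z_\ell\|^2}.
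$$
Given $Z_{-\ell}$, the variable $bn\|P_\ell z_\ell\|^2$ stochastically dominates $\chi^2_{r_\ell}$. Outside an event of probability $n\exp(-cnh)$, every $\ell$ with $r_\ell\ge nh$ therefore has $\|P_\ell z_\ell\|^2\ge r_\ell/(2bn)$. Then either $N-1<nh$ or $N(N-1)\le32bn^2h^2$.

Take a union bound over multiples $x$ of $h$ in a bounded interval, and use (b). This gives $M(h)\le Cnh$ outside an event of probability $Cn^{3/2}\exp(-cn^{1/2})$. Since $M(h)\le n$ always, (i) follows.

*Part (ii), step 1: Fisher information.* The density of $Z$ is proportional to $\exp(-H)$, where $H(Z)=\sum_\ell z_\ell^{\rm T}\Gamma_\ell^{-1}z_\ell/2$. The Hessian of $H$ is at most $bnI$. Its gradient $R$ has independent Gaussian columns with covariances $\Gamma_\ell^{-1}\le bnI$, so $E\|R\|\le Cn$.

Give each pair $(u_i,v_i)$ an independent random sign, and write $Z=U\operatorname{diag}(s)V^{\rm T}$. Lebesgue measure is invariant under left and right orthogonal multiplication. Hence, given $s$, the pair $(U,V)$ has density proportional to $\exp(-H)$ with respect to the uniform measure on a product of Stiefel manifolds.

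Let $\partial_{ij}$ be the derivative along the rotation
$$
(u_i,u_j)\mapsto(u_i\cos t+u_j\sin t,\ u_j\cos t-u_i\sin t),
$$
applied simultaneously to $(v_i,v_j)$. It preserves the uniform measure, and
$$
\partial_{ij}Z=(s_i-s_j)(u_jv_i^{\rm T}+u_iv_j^{\rm T}),\qquad\partial_{ij}^2Z=-2(s_i-s_j)(u_iv_i^{\rm T}-u_jv_j^{\rm T}).
$$
Put $g_i=bns_i-E(u_i^{\rm T}Rv_i\mid s)$. Integration by parts and the Hessian bound give
$$
0\le E\{(\partial_{ij}H)^2\mid s\}=E(\partial_{ij}^2H\mid s)\le2(s_i-s_j)(g_i-g_j).\tag{S3}
$$
It follows that $g_1\le\cdots\le g_r$.

Let $\Delta_a$ be the range of $g_i$ over $I_a$, taken as zero if $I_a$ is empty. Each index belongs to at most seven of the sets $I_a$, so monotonicity gives
$$
E\sum_a\Delta_a\le7E(g_r-g_1)\le CE(n\|Z\|+\|R\|)\le Cn.\tag{S4}
$$

*Step 2: one window.* Condition on $s$. Fix $a$ with $k=|I_a|\ge1$, and let $Q_a$ be its contribution to $Q(h)$. We claim that
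$$
E(Q_a\mid s)\le C\{M(h)+\eta\Delta_a\},\tag{S5}
$$
where $M(0)=1$. This is immediate if $k\le2$, so let $k\ge3$.

Let $O\in SO(k)$ act on the columns in $I_a$. By invariance, we may write $(U,V)=(U'O,V'O)$, where $(U',V',O)$ has density proportional to $\exp(-H)$ with respect to the product of the uniform and Haar measures. Let $f$ be the conditional density of $O$ given $(s,U',V')$. Then $\|\nabla\log f\|^2=\sum_{i<j}(\partial_{ij}H)^2/2$, the sum being over $I_a$. The singular values in the window differ by at most $6\eta$, so (a) and (S3) yield
$$
E\Big(\int f\log f\ \Big|\ s\Big)\le Ck\eta\Delta_a .
$$

Let $A_0$ be the $k\times k$ matrix with entries $u_i'^{\rm T}(A-\alpha_aI)u'_j$. The number $\alpha_a$ does not depend on $O$, and $A_0$ has zero trace and bounded norm. Let $F(O)$ be the Frobenius norm of $O^{\rm T}A_0O$ after deleting the entries with $|s_i-s_j|>h$. Then $Q_a=F(O)^2$, and $F$ is $C$-Lipschitz.

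Under Haar measure, the diagonal entries of $O^{\rm T}A_0O$ have second moment $2\|A_0\|_{\rm F}^2/\{k(k+2)\}$. By exchangeability, the other entries have second moment at most $\|A_0\|_{\rm F}^2/\{k(k-1)\}$. Both are at most $C/k$. At most $kM(h)$ entries are retained, so $\int F^2\le CM(h)$.

The entropy inequality $\int f\phi\le\int f\log f+\log\int e^{\phi}$, together with (a), gives
$$
\int f\Big(F-\int F\Big)^2\le\frac Ck\Big(\int f\log f+\log2\Big).
$$
Combining the last three bounds proves (S5).

*Step 3: summation.* At most $4+\|Z\|/\eta$ of the sets $I_a$ are nonempty. By (S4) and (S5),
$$
E\{Q(h)\}\le CE\{(4+\|Z\|/\eta)M(h)\}+Cn\eta .
$$
Taking $h=0$ gives the first bound. Taking $h=3\eta^2$, and using (i) and the Cauchy–Schwarz inequality, gives the second. ∎

### S3. *Proof of Lemma 2*

Setting one column to zero changes $\mathcal H(Z)$ by a matrix of rank at most two. It therefore changes $G(Z)$ by at most $4/|\operatorname{Im}\zeta|$ in trace norm. By (S1), it changes $B_a(Z)$ by at most $C$ in trace norm, and hence in Frobenius norm. Thus $|e_a(Z)-\sum_\ell\xi_\ell|\le C$, where
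$$
\xi_\ell=\omega_\ell\operatorname{tr}\{(z_\ell z_\ell^{\rm T}-\Gamma_\ell)B_a(Z_{-\ell})\}.
$$

For $m\ne\ell$, define $\xi_\ell^{(m)}$ in the same way with column $m$ also set to zero. The variance formula for Gaussian quadratic forms gives
$$
E(\xi_\ell^2)\le Cp/n^2,\qquad E\{(\xi_\ell-\xi_\ell^{(m)})^2\}\le C/n^2 .
$$
Both $\xi_\ell$ and $\xi_\ell^{(m)}$ have mean zero given all columns except $z_\ell$, and $\xi_\ell^{(m)}$ does not involve $z_m$. Therefore
$$
E(\xi_\ell\xi_m)=E\{(\xi_\ell-\xi_\ell^{(m)})(\xi_m-\xi_m^{(\ell)})\}\le C/n^2 .
$$
Hence $E\{e_a(Z)^2\}\le C$ for every $a$.

Always $|e_a(Z)|\le Cn(1+\|Z\|^2)$, and $e_a(Z)=0$ if $(a-1)\eta\ge\|Z\|$. For a large constant $C_1$, the terms with $(a-1)\eta>C_1$ thus contribute at most
$$
Cn^2\eta^{-1}E\{(1+\|Z\|)^51_{\{\|Z\|>C_1\}}\}\le C/\eta,
$$
by (b). There are at most $C/\eta$ other terms. ∎

### S4. *Proof of Theorem 1*

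Condition on $\mathcal F_0$ throughout.

*Step 1: reduction to a Gaussian matrix.* For each $j$, put
$$
x_\ell^j=\int_{\tau_{\ell-1}}^{\tau_\ell}\theta_t^j\,\mathrm dW_t,\qquad C_\ell^j=\int_{\tau_{\ell-1}}^{\tau_\ell}\theta_t^j\theta_t^{j\rm T}\,\mathrm dt .
$$
Let $\omega_\ell=\operatorname{tr}C_\ell^j$ under (S) and $\omega_\ell=n\delta_\ell$ under (D). In both cases $\omega_\ell\ge n\delta_\ell/K^2$. The matrix $Z^j$ with columns $x_\ell^j/\omega_\ell^{1/2}$ satisfies (3) with $b=K^3$, and $A=\int_0^1\theta_t^j\theta_t^{j\rm T}\,\mathrm dt$.

Let $\mathcal K_j$ be the set of matrices $Z$ with $r$ distinct positive singular values such that
$$
\|Z\|\le C,\qquad\sum_\ell\{\|z_\ell\|-(\operatorname{tr}\Gamma_\ell)^{1/2}\}^2\le C,
$$
$$
M(3\eta)\le Cn\eta,\qquad Q(3\eta^2)\le Cn\eta,\qquad\sum_ae_a(Z)^2\le C/\eta .
$$
For $Z^j$, each term of the first sum has mean at most $\operatorname{var}(\|z_\ell\|^2)/\operatorname{tr}\Gamma_\ell\le2b/n$. Also $\eta\ge p^{-1/8}$, so Lemmas 1 and 2 apply. By Markov's inequality, $\operatorname{pr}(Z^j\in\mathcal K_j)\ge1/2$ for a suitable $C$.

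By (b) and a union bound, with probability at least $1-\exp(-\varepsilon p^2)$, every $Z^j$ is within Frobenius distance $C(\varepsilon p)^{1/2}$ of $\mathcal K_j$.

Next fix $j$ and, for $0\le u\le1$, let
$$
m_\ell(u)=(n\delta_\ell)^{-1/2}\int_{\tau_{\ell-1}}^{\tau_{\ell-1}+u\delta_\ell}(\Theta_t-\theta_t^j)\,\mathrm dW_t .
$$
The density of its quadratic variation in $u$ has operator norm at most $4K/n$. Apply Itô's formula to $\|m_\ell(u)\|^2/(1+u)$ and sum over $\ell$. This gives
$$
\tfrac12\sum_\ell\|m_\ell(1)\|^2\le pD(\Theta,\theta^j)+\Lambda-\sum_\ell\int_0^1\frac{\|m_\ell(u)\|^2}{(1+u)^2}\,\mathrm du\le pD(\Theta,\theta^j)+\Lambda-\frac n{16K}\langle\Lambda\rangle,
$$
where $\Lambda=\sum_\ell\int_0^12(1+u)^{-1}m_\ell^{\rm T}\,\mathrm dm_\ell$ is the terminal value of a continuous martingale.

The exponential supermartingale with parameter $n/(8K)$ now shows that
$$
\sum_\ell\|m_\ell(1)\|^2\le2pD(\Theta,\theta^j)+16Kt/n
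$$
with probability at least $1-e^{-t}$. Take $t=2\varepsilon p^2$ and a union bound over $j$.

Work on the intersection of the two events, which has probability at least $1-2\exp(-\varepsilon p^2)$. Choose $j$ with $D(\Theta,\theta^j)\le\varepsilon$. The drift contributes at most $n^{-1}\int\|\mu_t\|^2\,\mathrm dt\le K^2\le K^2\varepsilon p$ to the next sum, so
$$
\sum_\ell\|x_\ell-x_\ell^j\|^2/(n\delta_\ell)\le C\varepsilon p.\tag{S6}
$$

Let $\tilde Y$ have columns $\tilde y_\ell=x_\ell/\omega_\ell^{1/2}$. There is then a matrix $Z\in\mathcal K_j$ with $\|\tilde Y-Z\|_{\rm F}^2\le C\varepsilon p$. The rest of the proof is deterministic. The definition of $\mathcal K_j$ and the Cauchy–Schwarz inequality give
$$
\sum_\ell\{\|\tilde y_\ell\|-(\operatorname{tr}\Gamma_\ell)^{1/2}\}^2\le C\varepsilon p,\qquad\sum_\ell\big|\|\tilde y_\ell\|^2-\operatorname{tr}\Gamma_\ell\big|\le C\varepsilon^{1/2}p.\tag{S7}
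$$
Under (D), $Y=\tilde Y$. Under (S), $\operatorname{tr}\Gamma_\ell=1$ and $\|y_\ell-\tilde y_\ell\|=|1-\|\tilde y_\ell\||$. Also $\|\Sigma_p-A\|_{\rm F}^2\le4K^2pD(\Theta,\theta^j)$. In both cases, therefore,
$$
\|Y-Z\|_{\rm F}^2+\|\Sigma_p-A\|_{\rm F}^2\le C\varepsilon p,\qquad|\hat\gamma-p^{-1}\operatorname{tr}A|\le C\varepsilon^{1/2}.\tag{S8}
$$

*Step 2: decomposition of the error.* Put $\hat e_a=T_a-\operatorname{tr}\{\Sigma_pB_a(Y)\}$. When $N_a>0$, put
$$
\bar\beta_a=N_a^{-1}\sum_i\varphi_a(\sigma_i)d_i=N_a^{-1}\operatorname{tr}\{\Sigma_pB_a(Y)\}\in[K^{-1},K].
$$
Jensen's inequality bounds $\|\hat\Sigma_\eta-\Sigma_{\rm Ideal}\|_{\rm F}^2$ by $\sum_a\sum_i\varphi_a(\sigma_i)(d_i-\hat\beta_a)^2$. Expanding about $\bar\beta_a$ gives
$$
\|\hat\Sigma_\eta-\Sigma_{\rm Ideal}\|_{\rm F}^2\le\Omega+\sum_{a:N_a>0}\frac{N_a\{\hat e_a+\nu(\hat\gamma-\bar\beta_a)\}^2}{(N_a+\nu)^2},\tag{S9}
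$$
where
$$
\Omega=\sum_a\min_\beta\sum_i\varphi_a(\sigma_i)(d_i-\beta)^2 .
$$
Inequality (S9) holds for all data.

*Step 3: the cross-validation error.* Let $v=|\operatorname{Im}\zeta|\in(0,1]$. Let $t_\ell(Y)$ be column $p+\ell$ of $G(Y)$ divided by its entry in position $p+\ell$. By (S2) and the resolvent identity,
$$
\kappa_\ell(Z)-\kappa_\ell(Y)=t_\ell(Z)^{\rm T}\mathcal H(Y-Z)\,t_\ell(Y).
$$
Block inversion gives $\|t_\ell(Y)\|^2\le1+\|y_\ell\|^2/v^2$, so $\sum_\ell\|t_\ell(Y)\|^2\le Cp/v^2$.

Since $\|Z\|\le C$, we have $|\kappa_\ell(Z)|\le C/v$ and $|\zeta|\,\|G(Z)\|\le C/v$. The matrix with columns $t_\ell(Z)$ therefore has operator norm at most
$$
\|G(Z)\|\max_\ell|\zeta+\kappa_\ell(Z)|\le C/v^2 .
$$
The Cauchy–Schwarz inequality and (S8) give $\sum_\ell|\kappa_\ell(Y)-\kappa_\ell(Z)|\le C\varepsilon^{1/2}p\,v^{-3}$. By (S1),
$$
\sum_\ell\big|y_\ell^{\rm T}B_a(Y_{-\ell})y_\ell-z_\ell^{\rm T}B_a(Z_{-\ell})z_\ell\big|\le C\varepsilon^{1/2}p\,\eta^{-2}.
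$$

Now $T_a=\sum_\ell\rho_\ell^2y_\ell^{\rm T}B_a(Y_{-\ell})y_\ell$. Replacing $\rho_\ell^2$ by $\omega_\ell$ changes nothing under (D), and by (S7) changes $T_a$ by at most $C\varepsilon^{1/2}p$ under (S). By (c) and (S8),
$$
\big|\operatorname{tr}\{\Sigma_pB_a(Y)\}-\operatorname{tr}\{AB_a(Z)\}\big|\le C\varepsilon^{1/2}p/\eta .
$$
Finally, $|e_a(Z)|\le C\eta^{-1/2}$ and $\varepsilon^{1/2}p\ge1$. Hence, for every $a$,
$$
|\hat e_a|\le C\varepsilon^{1/2}p\,\eta^{-2}\le Cc_0^{1/2}\nu .
$$

Choose $c_0$ so small that $|\hat e_a|\le\nu/(4K)$ and $|\hat\gamma-p^{-1}\operatorname{tr}A|\le1/(4K)$. Then every $\hat\beta_a$ lies in $[(2K)^{-1},2K]$, and so do the eigenvalues of $\hat\Sigma_\eta$.

The last sum in (S9) is now at most $C\sum_a\min(N_a,\nu)$. The windows with $a\eta\le\|Z\|+2$ contribute at most $C\nu/\eta=Cp\eta$. The other windows involve only those $\sigma_i$ that exceed $\|Z\|+1$. By (c) and (S8), there are at most $C\varepsilon p$ such values. The sum is therefore at most $Cp\eta$.

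*Step 4: the smoothing error.* For $a\le2$, take $\beta$ in $\Omega$ to be the common value of $d_i$ on the null space of $|Y|$, or $\beta=1$ if that space is trivial. These windows contribute at most $C$ times the number of $\sigma_i$ in $(0,3\eta)$. By (c), that number is at most
$$
M(3\eta)+\|Y-Z\|_{\rm F}^2/(9\eta^2)\le Cp\eta .
$$

For $a\ge3$, take $\beta=\alpha_a$. By Jensen's inequality within eigenspaces, we may replace $d_i$ by $w_i^{\rm T}\Sigma_pw_i$. By (S8), we may then replace $\Sigma_p$ by $A$, at the cost of a factor of two and an added term $C\varepsilon p$.

Put $h=\eta^2$. Let $P_m$ be the spectral projection of $|Z|$ for $[(m-1)h,(m+2)h)$, and define $m(i)$ by $m(i)h\le\sigma_i<\{m(i)+1\}h$. Then
$$
h\|(I-P_{m(i)})w_i\|\le\|(|Z|-\sigma_iI)w_i\|=\|(|Z|-|Y|)w_i\| .
$$
Applying (c) to $\mathcal H(Y)$ and $\mathcal H(Z)$ gives
$$
\sum_i\|(I-P_{m(i)})w_i\|^2\le2\|Y-Z\|_{\rm F}^2/h^2\le C\varepsilon p/\eta^4\le Cp\eta .
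$$
Moreover,
$$
\{w_i^{\rm T}(A-\alpha_aI)w_i\}^2\le2\{w_i^{\rm T}P_{m(i)}(A-\alpha_aI)P_{m(i)}w_i\}^2+C\|(I-P_{m(i)})w_i\|^2 .
$$

If $a\ge3$ and $\varphi_a(\sigma_i)>0$, the range of $P_{m(i)}$ is spanned by vectors $u_l$ with $l\in I_a$, whose singular values differ by less than $3h$. For fixed $m$, orthonormality of the $w_i$ gives
$$
\sum_{i:m(i)=m}\{w_i^{\rm T}P_m(A-\alpha_aI)P_mw_i\}^2\le\|P_m(A-\alpha_aI)P_m\|_{\rm F}^2 .
$$
Each pair of singular vectors lies in the range of at most three of the $P_m$. Summing over $m$ and $a$, we obtain
$$
\Omega\le CQ(3\eta^2)+Cp\eta\le Cp\eta .
$$

*Step 5: conclusion.* Steps 2–4 give the bound for the squared Frobenius loss. The $d_i$ and $\hat d_i$ lie in a fixed compact subset of $(0,\infty)$, so the second sum in (1) is at most $C$ times the first. This gives the bound for the inverse Stein loss.

The exceptional probabilities are at most $2\exp(-p)\le2\exp(-n/K)$, which is summable in $n$. The almost sure statements follow from the Borel–Cantelli lemma. ∎

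### S5. *Proof of Theorem 2*

Given $\mathcal F_0$, the matrix $Z=Y$ satisfies (3) with $\omega_\ell=n\delta_\ell$ and $A=\Sigma_p$. In particular, $\hat e_a=e_a(Z)$.

In $\Omega$, take $\beta=\alpha_a$ for $a\ge1$, and treat $a=0$ as in Step 4. This gives $\Omega\le Q(0)+K^2M(\eta)$. The last sum in (S9) is at most
$$
\nu^{-1}\sum_ae_a(Z)^2+2(\hat\gamma+K)^2\nu(2+\|Z\|/\eta),
$$
and $\hat\gamma\le K\|Z\|^2$. Lemmas 1 and 2 and (b) bound the expectation of (S9) by
$$
C(p\eta+\eta^{-1}+p^{-1}\eta^{-3}),
$$
which is at most $Cp\eta$ for $\eta\ge p^{-1/2}$. ∎

### S6. *Proof of Theorem 3*

Here constants may depend on $K$ and $\varepsilon$, and all $o(p)$ terms are uniform over estimators. We construct two models with the same law of returns but different ideal estimators.

*Step 1: the models.* Let $m=\lfloor n/2\rfloor$ and $k=\lceil C_2p\rceil$, where $C_2$ is a large constant. Let $\Psi$ be inverse Wishart with scale $kI$ and $k+p+1$ degrees of freedom, so that $E\Psi=I$. Given $\Psi$, let $x_1,\ldots,x_n$ be independent $N(0,\Psi/n)$. With $S_j=\sum_{\ell\le j}x_\ell x_\ell^{\rm T}$, conjugacy gives
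$$
\bar\Psi_j=E(\Psi\mid x_1,\ldots,x_j)=\frac{kI+nS_j}{k+j}.
$$
Let $\Psi'$ be a draw from the posterior law of $\Psi$ given $x_1,\ldots,x_m$, conditionally independent of $\Psi$ and of the later returns.

In model A, the spot covariance is $\Psi$ all day. In model B, it is $\Psi'$ until time $m/n$ and $\Psi$ afterwards. The covolatility is the symmetric square root.

Model B has an adapted realization with the same joint law of $(\Psi',\Psi,x_1,\ldots,x_n)$. Draw $\Psi'$ from the prior at time zero. At time $m/n$, draw $\Psi$ from the posterior, using the returns so far and an $\mathcal F_0$-measurable uniform variable. This gives the right law because $\Psi$ and $\Psi'$ are conditionally independent and identically distributed given the first $m$ returns.

The two models therefore share their returns. Their integrated covariance matrices satisfy
$$
\Sigma_{\rm A}=\Psi,\qquad\Sigma_{\rm A}-\Sigma_{\rm B}=(m/n)(\Psi-\Psi').
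$$

By (b), for $C_2$ large enough, the event
$$
\mathcal E=\{\|\Psi-I\|\le\varepsilon/2,\ \|\Psi'-I\|\le\varepsilon/2\}
$$
has probability $1-O(e^{-p/2})$. Replace a spot covariance by $I$ whenever it violates this bound. The resulting models satisfy Assumptions 1 and 2 with $J=1$ and $\theta^1=I$. They differ from the original models by $O(e^{-p/2})$ in total variation, so it suffices to analyse the original ones.

The diagonal entries of $\Psi$ are distributed as $k/\chi^2_{k+2}$, so fixed moments of $\operatorname{tr}\Psi$ grow at most polynomially in $p$. Together with the bound on $\operatorname{pr}(\mathcal E^{\rm c})$, this shows that fixed moments of $\|\Psi\|$, $\|\Psi'\|$ and $\|S_n\|$ are bounded for large $n$.

*Step 2: the ideal estimators differ.* We first show that
$$
E\|S_n-\Pi S_n\|_{\rm F}^2=o(p).\tag{S10}
$$
Under (D) the left side is zero. Under (S),
$$
\|S_n-n^{-1}(\operatorname{tr}\Psi)YY^{\rm T}\|_{\rm F}\le\|S_n\|_{\rm F}\max_\ell\big|1-\operatorname{tr}\Psi/(n\|x_\ell\|^2)\big| .
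$$
The maximum tends to zero in probability, by concentration of Gaussian quadratic forms on $\mathcal E$. Since $p^{-1}\|S_n-\Pi S_n\|_{\rm F}^2\le\|S_n\|^2$, uniform integrability gives (S10).

By conditional exchangeability, $E\operatorname{tr}\{(\Psi-\Psi')S_m\}=0$. Given $\Psi$ and $\Psi'$, the matrix $S_n-S_m$ has mean $(1-m/n)\Psi$. Hence
$$
E\operatorname{tr}\{(\Sigma_{\rm A}-\Sigma_{\rm B})S_n\}=\frac{m(n-m)}{n^2}E\operatorname{tr}\{(\Psi-\Psi')\Psi\}=\frac{m(n-m)}{n^2}E\|\Psi-\bar\Psi_m\|_{\rm F}^2 .
$$
The last expectation is at least the mean total variance of $\bar\Psi_m$ given $\Psi$, which is
$$
\frac{m}{(k+m)^2}E\{(\operatorname{tr}\Psi)^2+\operatorname{tr}(\Psi^2)\}\ge\frac{mp^2}{(k+m)^2}\ge cp .
$$
Using (S10), the bound $E\|S_n\|_{\rm F}^2\le Cp$ and the Cauchy–Schwarz inequality, we obtain, for large $n$,
$$
E\|\Pi\Sigma_{\rm A}-\Pi\Sigma_{\rm B}\|_{\rm F}^2\ge cp.\tag{S11}
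$$

*Step 3: no estimator suits both models.* Given $\hat\Sigma$, let $\tilde\Sigma$ be its Frobenius projection onto the symmetric matrices with eigenvalues in $[1/2,2]$. On $\mathcal E$, this projection does not increase the loss in either model. Let $R_{\rm A}$ and $R_{\rm B}$ be the expected excess losses of $\tilde\Sigma$.

Since $\bar\Psi_n$ is the posterior mean, and $\Pi$ is an orthogonal projection determined by the data,
$$
R_{\rm A}=E\|\tilde\Sigma-\bar\Psi_n\|_{\rm F}^2+E\|\Pi\bar\Psi_n-\Pi\Psi\|_{\rm F}^2-E\|\bar\Psi_n-\Pi\bar\Psi_n\|_{\rm F}^2 .
$$
The last term is $o(p)$ by (S10). Therefore
$$
E\|\tilde\Sigma-\Pi\Sigma_{\rm A}\|_{\rm F}^2\le3R_{\rm A}+o(p).
$$
Expanding $\|\tilde\Sigma-\Sigma_{\rm B}\|_{\rm F}^2$ about $\Pi\Sigma_{\rm A}$ gives
$$
R_{\rm B}\ge E\|\Pi\Sigma_{\rm A}-\Pi\Sigma_{\rm B}\|_{\rm F}^2-C\big(pE\|\tilde\Sigma-\Pi\Sigma_{\rm A}\|_{\rm F}^2\big)^{1/2}.
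$$
With (S11), these inequalities imply that $\max(R_{\rm A},R_{\rm B})\ge cp$ for large $n$.

In each model, $\operatorname{Excess}(\tilde\Sigma)/p$ has a bounded second moment. In one of them it therefore exceeds a positive constant with probability bounded away from zero. On $\mathcal E$, we have $\operatorname{Excess}(\hat\Sigma)\ge\operatorname{Excess}(\tilde\Sigma)$, and the ideal loss is at most $\|\Sigma_p-I\|_{\rm F}^2\le p$. Both inequalities in the theorem follow after decreasing $c$. ∎
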